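\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\diam}{{\tt diam}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\parallel #2)}
\newcommand{\CDG}{\textbf{CDG-S}$(n)$}
\newcommand{\head}[1]{\smallskip\noindent{\bf\em #1}}

\title{A Short Proof that Learning Data Dependency\\
with Synchronous Communication Cost is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of fitting a tree model to data held by the nodes of
a network, with a penalty for the messages that inference on the tree will
send. The main theorem of Jang, Song and Yi states that this problem is
NP-hard when messages are passed synchronously. We give a short proof for
every positive value of the trade-off parameter; at zero the problem is
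solvable in polynomial time. We choose samples that all trees fit equally
well, so that only the product of a tree's diameter and its total edge cost
matters. A counting argument then shows that minimizing this product solves
Set Cover. The hard instances do not depend on the trade-off parameter, and
their costs are hop distances in an unweighted network.
\end{abstract}

\section{Introduction}

Networked agents, such as sensors, often perform inference by passing
messages along a tree that models the dependencies in their data. Neighbors in
this tree may be far apart in the network, so the tree that fits the data best
can be expensive to use. Jang, Song and Yi~\cite{jsy} proposed to learn the
tree by minimizing the fitting error plus $\gamma$ times the communication
cost. Under a synchronous schedule, each edge is used in each round and the
number of rounds is the diameter of the tree. They call the resulting problem
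\CDG, and their Theorem~1 states that it is NP-hard. That theorem is our
subject. Their other two theorems, on error exponents, are independent of it.

The proof in \cite[Appendix~A.1]{jsy} balances mutual information against
cost. It builds a tree distribution from an instance of Exact Cover by
$3$-sets, estimates its mutual informations by Taylor expansion, tunes the
costs of nine types of node pairs to these values, and compares the best trees
of diameters $3$, $4$ and $5$. We show that no such balancing is needed. Our
contributions are as follows.

\begin{enumerate}[(a)]
\item We remove the statistical term with an explicit list of samples that all
  trees fit equally well. No mutual information has to be evaluated.
\item We treat the remaining term by counting. The network consists of many
  copies of one Set Cover instance, and we ignore the at most two copies that
  meet the center of the tree. We therefore never need to determine an optimal
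  tree, or where its center lies.
\item The result is somewhat stronger than the original. The costs are plain
  hop distances, and the same instance works for all $\gamma>0$. If the links
  may be given a larger common cost, finding the tree is hard whatever the
  data are.
\end{enumerate}

\subsection{Related Work}

Chow and Liu~\cite{cl} showed that the best fit on a given tree copies the
empirical marginals on its edges, and that the best tree is a maximum weight
spanning tree for the mutual informations. Part (i) of Lemma~\ref{lem:data}
below is their computation, applied to our samples.

Finding a lightest spanning tree of diameter at most $4$ is a classical NP-hard
problem \cite[problem ND4]{gj}, on which the proof in \cite{jsy} is modeled.
The idea that a tree of depth two encodes a cover, with sets on the first level
and elements on the second, is well known. See Marathe et
al.~\cite[Corollary~4.3]{mrs}, and \cite{ap,bkp} for related approximation
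results. Using distances in the incidence graph of a set system as costs is
familiar from metric facility location~\cite{gk}. We use both ideas, as well as
the standard device of taking many copies of an instance.

In these works on trees the diameter is a constraint, whereas here it is a
factor of the objective, and we must also rule out trees of other diameters.
Giving unwanted pairs infinite cost, as in \cite{mrs}, would violate the
triangle inequality assumed in \cite{jsy}. With costs in $\{1,2\}$, on the
other hand, the product of diameter and cost is no larger for a star than for
any tree of diameter at least $4$. What we add is a graph metric in which a
single estimate handles all diameters. We know of no earlier proof of the
theorem other than that of Jang, Song and Yi. The only hardness result we use
is that of Set Cover~\cite{karp}.

\section{Model and Preliminary}

\subsection{Model}

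\head{Physical graph.}
The network is a connected graph $G$ on a set $V$ of $d$ nodes. A message
between distinct nodes $i$ and $j$ costs $c_{i,j}=c_{j,i}>0$, and the costs
satisfy the triangle inequality. The basic example is the \emph{hop distance},
the number of links on a shortest path in $G$.

\head{Data samples.}
The data are $n$ vectors in $\{0,1\}^V$, with empirical distribution $\hat P$.
Subscripts denote marginals, $H$ is entropy, and $D_{\mathrm{KL}}$ is the
Kullback--Leibler divergence.

\head{Data tree.}
A data tree $T$ is any tree on $V$. Its edges need not be links of $G$. A
distribution $Q$ \emph{factorizes over} $T$ if
\begin{equation}\label{eq:factor}
Q(x)=\prod_{i\in V}Q_i(x_i)
\prod_{(i,j)\in T}\frac{Q_{i,j}(x_i,x_j)}{Q_i(x_i)\,Q_j(x_j)},
\end{equation}
where the right side is read as $0$ if some $Q_i(x_i)$ vanishes. We write
$\diam(T)$ for the number of edges on a longest path of $T$.

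\subsection{Goal: Cost-efficient Learning under Synchronous Inference}

For a fixed $\gamma\ge0$, the problem \CDG\ is to minimize
\begin{equation}\label{eq:obj}
\KL{\hat P}{Q}+2\gamma\,\Phi(T),
\qquad\text{where}\quad
\Phi(T):=\diam(T)\sum_{e\in T}c_e,
\end{equation}
over all data trees $T$ and distributions $Q$ that factorize over $T$.

In \cite{jsy} the tree is regarded as a function $T(Q)$ of the distribution,
although a degenerate $Q$ can factorize over several trees. In the instances
we build for Theorem~\ref{thm:main}, every optimal $Q$ factorizes over exactly
one tree. The theorem therefore holds under any convention for the degenerate
case.

\section{Hardness of Cost-efficient Data Graph Learning}

\begin{theorem}[Hardness of \CDG]\label{thm:main}
For every $\gamma>0$, it is NP-hard to compute an optimal distribution of \CDG,
and it is NP-hard to compute an optimal data tree. Both statements hold even
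when $n=d+1$ and the costs are the hop distances of $G$.
\end{theorem}

\head{The case $\gamma=0$.}
The statement in \cite{jsy} reads $\gamma\ge0$, but its proof assigns positive
values to $2\gamma c_e$ and so also requires $\gamma>0$. The value $0$ must be
excluded unless $\mathrm{P}=\mathrm{NP}$, because the Chow--Liu
algorithm~\cite{cl} then minimizes \eqref{eq:obj} in polynomial time. (It only
compares empirical mutual informations $I_e$, and $\exp(nI_e)$ is a rational
number with $O(n\log n)$ bits.)

\head{Proof sketch.}
The full proof is in Appendix~\ref{app:main}. Our samples are symmetric in the
nodes, so the task is to minimize $\Phi$. The network consists of many copies
of a Set Cover instance, in which most nodes represent elements, and each
element is at least three hops from everything outside its copy. Consider a
copy that avoids the center of the tree. If the diameter is at least $5$, each
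element contributes at least $5\cdot1$ to $\Phi$. If it is $2$ or $3$, each
element contributes at least $2\cdot3$. A tree of diameter $4$ can do as well
as either bound, and there the least possible number of multi-hop edges in the
copy is the size of a smallest cover.

\smallskip
The hardness thus comes from the network alone. If we scale the costs with
$\gamma$, as is done in \cite{jsy}, then the choice of data is irrelevant.

\begin{corollary}[Arbitrary data]\label{cor:any}
Fix $\gamma>0$, and let the costs be $\kappa:=d\lceil1/\gamma\rceil$ times the
hop distances. For every distribution $\hat P$, every optimal data tree
minimizes $\Phi$, and finding such a tree is NP-hard.
\end{corollary}

This includes the limit $n=\infty$, in which $\hat P$ is replaced by a true
tree distribution. The proof is in Appendix~\ref{app:any}.

\section{Conclusion}

Cost-efficient tree learning under synchronous inference contains the problem
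of minimizing diameter times total cost in a graph metric. That problem encodes
Set Cover, which gives NP-hardness for every positive trade-off parameter.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\head{Set Cover.}
We are given $q\ge1$ sets whose union has $p\ge1$ elements. It is NP-hard to
compute the least number $\tau$ of these sets that cover all the
elements~\cite{karp}. Replacing each element by $12q$ copies, lying in the same
sets, does not change $\tau$. So we may assume $p\ge12q$. Put $m:=p+q+1$. Since
$\tau\le q$, we have $m+\tau\le p+3q$, and hence
\begin{equation}\label{eq:pad}
4(m+\tau)\le5p.
\end{equation}

\head{Construction of the physical graph.}
A \emph{block} has $m$ nodes: one for each element, one for each set, and a
\emph{gateway}. Each set is linked to its elements and to the gateway. The
graph $G$ consists of $M:=3p$ disjoint blocks and one more node $r$, linked to
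all the gateways. It is connected and has $d=Mm+1$ nodes. The costs are its hop
distances. Every path that leaves a block passes through $r$, so
\begin{equation}\label{eq:exit}
\text{a set is at least $2$ hops, and an element at least $3$ hops,
from outside its block.}
\end{equation}

\begin{lemma}\label{lem:graph}
$4(M-2)(m+\tau)\le\min_T\Phi(T)\le4M(m+\tau)$.
\end{lemma}

\begin{proof}
For the upper bound, fix a cover by $\tau$ sets. In each block, join the
gateway and the sets of the cover to $r$, join the other sets to the gateway,
and join each element to one set of the cover that contains it. This tree has
diameter at most $4$. Each block contributes $m$ edges, of which $\tau$ cost
$2$ and the rest cost $1$.

For the lower bound, let $T$ be any data tree, and let $Z$ consist of the one
or two middle nodes of a longest path of $T$. Every node is within
$\lfloor\diam(T)/2\rfloor$ tree edges of $Z$, since otherwise there would be a
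longer path. The \emph{parent} of a node $v\notin Z$ is its neighbor in $T$ in
the direction of $Z$, and we say that $v$ \emph{pays} the cost of the edge to
its parent. Distinct nodes pay for distinct edges, and each payment is a
positive integer.

At least $M-2$ blocks are disjoint from $Z$. Let $B$ be one of them, and let
$w$ be the total paid by its nodes. It suffices to show that
$\diam(T)\,w\ge4(m+\tau)$.
\begin{itemize}
\item If $\diam(T)\ge5$, then $\diam(T)\,w\ge5p$, and \eqref{eq:pad} applies.
\item If $\diam(T)\in\{2,3\}$, then every parent lies in $Z$, outside $B$. By
  \eqref{eq:exit}, each element of $B$ pays at least $3$. So
  $\diam(T)\,w\ge6p$, and \eqref{eq:pad} applies.
\item If $\diam(T)=4$, call a node of $B$ \emph{heavy} when it pays at least
  $2$. An element of $B$ that is not heavy is linked in $G$ to its parent,
  which is therefore a set $S$ of $B$ containing it. The element is within two
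  tree edges of $Z$ and $S\notin Z$, so the parent of $S$ lies in $Z$. By
  \eqref{eq:exit}, $S$ is heavy. Thus the heavy sets, together with one set
  containing each heavy element, form a cover. Hence at least $\tau$ nodes are
  heavy, and $w\ge m+\tau$. \qedhere
\end{itemize}
\end{proof}

After division by $4M$, the two bounds in Lemma~\ref{lem:graph} differ by
$2(m+\tau)/M$, which is at most $5/6$ by \eqref{eq:pad}. So any tree $T$ that
minimizes $\Phi$ gives
\begin{equation}\label{eq:read}
\tau=\left\lceil\frac{\Phi(T)}{4M}\right\rceil-m.
\end{equation}

\head{Construction of the samples.}
Take the $d$ unit vectors $u_i$, $i\in V$, and the all-ones vector. On every
pair of nodes, the pattern $00$ occurs $d-2$ times, and each of $01$, $10$ and
$11$ occurs once. For a data tree $T$, let $P_T$ be the product
\eqref{eq:factor} formed from the marginals of $\hat P$. Equivalently, root
$T$, draw the value at the root from its empirical marginal, and draw each
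other value from its empirical conditional law given the value at its parent.
Thus $P_T$ is a strictly positive distribution that has the same marginals as
$\hat P$ on the nodes and edges of $T$, and it factorizes over $T$.

\begin{lemma}\label{lem:data}
Let $\gamma>0$.
\begin{enumerate}[(i)]
\item The minimizers of \eqref{eq:obj} are the pairs $(T,P_T)$ in which $T$
  minimizes $\Phi$.
\item $P_T$ factorizes over no tree other than $T$, and $T$ can be read off
  from $O(d^2)$ values of $P_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q$ factorize over $T$. If a marginal of $Q$ on an edge of $T$ has a
zero, then $\KL{\hat P}{Q}=\infty$. Otherwise, by \eqref{eq:factor}, $\log Q$
is a sum of functions of single nodes and edges of $T$. It therefore has the
same expectation under $\hat P$ as under $P_T$, which gives
\[
\KL{\hat P}{Q}=H(P_T)-H(\hat P)+\KL{P_T}{Q}.
\]
All ordered pairs of nodes have the same empirical law, so by the chain rule
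$H(P_T)$ does not depend on $T$. Up to an additive constant, \eqref{eq:obj} is
thus $\KL{P_T}{Q}+2\gamma\,\Phi(T)$. The first term is nonnegative and vanishes
exactly when $Q=P_T$.

(ii) For a strictly positive $Q$ of the form \eqref{eq:factor} and $i\ne j$,
consider the ratio
\[
\frac{Q(0)\,Q(u_i+u_j)}{Q(u_i)\,Q(u_j)}.
\]
Every factor that does not involve both $x_i$ and $x_j$ cancels, so the ratio
is $1$ unless $(i,j)$ is an edge of the tree. For $Q=P_T$ and $(i,j)\in T$, it
is $d-2>1$. These ratios therefore identify $T$. Moreover, any tree over which
$P_T$ factorizes contains all edges of $T$, and so equals $T$.
\end{proof}

\head{Reduction from Set Cover.}
The graph $G$ and the $d+1$ samples are built in polynomial time, without
reference to $\gamma$. By Lemma~\ref{lem:data}, an optimal distribution or an
optimal data tree of \CDG\ yields a tree that minimizes $\Phi$. Formula
\eqref{eq:read} then gives $\tau$. This proves Theorem~\ref{thm:main}.
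\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:any}}\label{app:any}

All values of $\Phi$ are now multiples of $\kappa$. Suppose that $T$ does not
minimize $\Phi$, and replace $(T,Q)$ by a minimizing tree together with the
uniform distribution, which factorizes over every tree. The second term of
\eqref{eq:obj} falls by at least $2\gamma\kappa\ge2d$. The first term was
nonnegative and is now at most $d\log2<2d$. So $(T,Q)$ was not optimal.
Finally, scaling the costs does not change the minimizers of $\Phi$, and on the
graph $G$ of Appendix~\ref{app:main} any minimizer gives $\tau$ by
\eqref{eq:read}, evaluated with the unscaled costs.
\hfill$\square$

\end{document}
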